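\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\title{Subgradients of the maximal value function:\\ sharp first-order estimates without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
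\maketitle

\begin{abstract}
We study how many optimal solutions are needed to represent a limiting subgradient of the value function of a maximization problem with $n$ parameters. Guo, Ye and Zhang showed that one solution suffices for concave problems, at the price of a second-order term and a constraint qualification on the Wolfe dual. We remove this term and this qualification, and we replace concavity by a topological condition. If the reduced cohomology of the solution sets vanishes below degree $k$, then every limiting subgradient is a convex combination of $\lceil (n+1)/(k+1)\rceil$ gradients of the Lagrangian. This number is best possible for all $n$ and $k$. In particular, one gradient suffices when the solution sets are convex or contractible. We also obtain single-solution estimates of the limiting and horizon subdifferentials of non-Lipschitz value functions under an error bound. Necessary optimality conditions for nonconvex-nonconcave minimax problems follow.
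\end{abstract}

\section{Introduction}

Estimates for the subgradients of a value function are a standard route to optimality conditions in minimax, bilevel and semi-infinite programming. We study such estimates for the problem
\[
(P_x)\qquad \max_y\ f(x,y)\quad\text{s.t.}\quad y\in\cF(x):=\{y\in\R^m: g(x,y)\le 0\},
\]
with parameter $x\in\R^n$ and $C^1$ data $f:\R^{n+m}\to\R$, $g:\R^{n+m}\to\R^q$. Let $V(x)$ be its optimal value ($\sup\emptyset=-\infty$), $\cS(x)$ its solution set, and $\cL:=f-\lambda^\top g$ its Lagrangian. For $y\in\cF(x)$, put
\begin{align*}
\Sigma(x,y)&:=\{\lambda\ge0:\nabla_y\cL(x,y,\lambda)=0,\ \lambda^\top g(x,y)=0\},\\
\Sigma^0(x,y)&:=\{\lambda\ge0:\nabla_y g(x,y)\lambda=0,\ \lambda^\top g(x,y)=0\}.
\end{align*}
The natural candidates for subgradients and horizon subgradients form the sets
\begin{align*}
G(x)&:=\{\nabla_x\cL(x,y,\lambda):y\in\cS(x),\ \lambda\in\Sigma(x,y)\},\\
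G^0(x)&:=\{-\nabla_x g(x,y)\lambda:y\in\cS(x),\ \lambda\in\Sigma^0(x,y)\}.
\end{align*}

For the minimal value function $v=-V$, the inclusions $\partial v(\bx)\subseteq-G(\bx)$ and $\partial^\infty v(\bx)\subseteq-G^0(\bx)$ hold under mild assumptions; see Lucet and Ye \cite{LY}, Mordukhovich et al.\ \cite{MNY}, and, for directional versions, Bai and Ye \cite{BY} and Mao and Ye \cite{MY}. The limiting subdifferential does not commute with a change of sign, however. For $V$ itself, the classical result of Gauvin and Dubeau \cite{GD} gives only
\begin{equation}\label{GD}
\partial V(\bx)\subseteq\co G(\bx),
\end{equation}
so that one subgradient may involve $n+1$ different solutions.

The main theorem of Guo, Ye and Zhang \cite[Theorem 3.3]{GYZ} avoids the convex hull. It assumes restricted sup-compactness and a stable parametric constraint qualification (CQ), both recalled in Section~\ref{sec:pre}, together with the following:
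\begin{itemize}
\item[(W1)] $f$ and $g$ are $C^2$;
\item[(W2)] $f(x,\cdot)$ is concave and each $g_i(x,\cdot)$ is convex for $x$ near $\bx$;
\item[(W3)] a stable CQ holds for the Wolfe dual constraints $\nabla_y\cL(x,y,\lambda)=0$, $\lambda\ge0$.
\end{itemize}
Its conclusion is
\begin{equation}\label{GYZ}
\partial V(\bx)\subseteq\bigcup_{y\in\cS(\bx),\ \lambda\in\Sigma(\bx,y)}W(y,\lambda),
\end{equation}
where, with all functions evaluated at $(\bx,y,\lambda)$,
\[
W(y,\lambda):=\{\nabla_x\cL+\nabla^2_{xy}\cL\,u:\ \nabla^2_{yy}\cL\,u=0,\ 0\le-\nabla_yg^\top u-g\perp\lambda\}.
\]
A similar second-order estimate is given for $\partial^\infty V(\bx)$. The set $G(\bx)$ is the part of \eqref{GYZ} with $u=0$.

Other known ways of avoiding the convex hull require inner semicontinuity of $\cS$ \cite[Theorem 3.1]{GYZ} or some form of concavity. Zemkoho \cite[Theorem 3.1]{Zem} treats convex-concave data with a fixed feasible set or under the linear independence CQ (LICQ). Qin and Li \cite[Section 13.4]{QL} treat concave objectives on a fixed convex set. For minimax problems with a concave inner problem, Cao et al.\ \cite[Theorem 3.11]{CZZZ} obtain Karush--Kuhn--Tucker (KKT) conditions with one inner solution under a CQ of Polyak--{\L}ojasiewicz type.

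We show that the number of solutions needed is controlled by the topology of the solution sets. Our results are the following.
\begin{itemize}
\item[(i)] Keep restricted sup-compactness and the stable parametric CQ, and drop (W1)--(W3). If the nearby solution sets have no reduced cohomology below degree $k$, then every element of $\partial V(\bx)$ is a convex combination of at most
\begin{equation}\label{N}
N:=\left\lceil\frac{n+1}{k+1}\right\rceil
\end{equation}
points of $G(\bx)$, and $\partial^\infty V(\bx)\subseteq\{0\}$ (Theorem~\ref{main}). The number $N$ is optimal (Example~\ref{sharp}). The case $k=0$ recovers \eqref{GD}, and connectedness of the solution sets already halves the count. Convex solution sets give $\partial V(\bx)\subseteq G(\bx)$, which sharpens \eqref{GYZ} under weaker assumptions.
\item[(ii)] For a class that includes quasiconcave problems, the parametric CQ can be replaced by an error bound in the joint variable $(x,y)$. Then $V$ may fail to be Lipschitz, but $\partial V(\bx)\subseteq G(\bx)$ and $\partial^\infty V(\bx)\subseteq G^0(\bx)$ (Theorem~\ref{second}). Up to sign, these are the estimates known for $v$.
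\item[(iii)] Local solutions of the corresponding nonconvex-nonconcave minimax problems satisfy first-order conditions with one inner solution, or with $N$ of them (Theorems~\ref{kkt} and \ref{fj}).
\end{itemize}

The topological ideas we use are classical. Replacing convex values by acyclic ones goes back to Eilenberg and Montgomery \cite{EM}, and in game theory to Debreu \cite{Deb}. Aumann \cite{Aum}, Kuhn \cite{Kuhn} and Kosi\'nski \cite{Kos} deduced the convexity of a compact set from topological conditions on its sections or support sets. Their criteria are the closest antecedents of the case $N=1$ when $f$ is linear in $x$ and $\cF$ is constant. Other conditions that lower Carath\'eodory numbers are given by B\'ar\'any and Karasev \cite{BK}. The proof of Theorem~\ref{second} is modeled on the linking arguments of critical point theory \cite{Rab}.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:sub} proves the subdifferential estimates, and Section~\ref{sec:minimax} applies them to minimax problems. Section~\ref{sec:con} contains final remarks.

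\section{Preliminaries and auxiliary results}\label{sec:pre}

\subsection{Notation and variational analysis}

Norms are Euclidean, $\B$ is the closed unit ball, and $\nabla g$ is the transposed Jacobian. The set of convex combinations of at most $N$ points of $A$ is denoted by $\co_N A$. We write $b_+$ for the positive part of $b\in\R^q$ and put $\Lambda_\rho:=\{\lambda\in\R^q_+:\|\lambda\|\le\rho\}$, so that
\begin{equation}\label{dual}
\rho\|b_+\|=\max_{\lambda\in\Lambda_\rho}\lambda^\top b.
\end{equation}

Let $V(\bx)$ be finite. The Fr\'echet subdifferential $\widehat\partial V(\bx)$ consists of all $\xi$ with $V(x)\ge V(\bx)+\xi^\top(x-\bx)+o(\|x-\bx\|)$. Consider sequences
\begin{equation}\label{seq}
x_\nu\to\bx,\qquad V(x_\nu)\to V(\bx),\qquad \xi_\nu\in\widehat\partial V(x_\nu).
\end{equation}
The limiting subdifferential $\partial V(\bx)$ consists of the limits of such $\xi_\nu$. The horizon subdifferential $\partial^\infty V(\bx)$ consists of the limits of $\tau_\nu\xi_\nu$ with $\tau_\nu\downarrow0$. The regular and limiting normal cones to a set $C$ are denoted by $\widehat\cN_C$ and $\cN_C$; see Rockafellar and Wets \cite{RW}.

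\begin{lema}\label{select}
Let $P\subseteq\R^l$ be compact. Let $\Psi:P\rightrightarrows\R^{l'}$ have a compact graph and nonempty convex values not containing $0$. Then there is a continuous $e:\R^l\to\B$ such that $e(p)^\top\zeta>0$ for all $p\in P$ and $\zeta\in\Psi(p)$.
\end{lema}
\begin{proof}
For each $p\in P$, separation gives a unit vector $e_p$ with $e_p^\top\zeta>0$ on $\Psi(p)$. Since the graph is compact, the same holds on $\Psi(p')$ for all $p'\in P$ in an open neighborhood $O_p$ of $p$. Glue the vectors $e_p$ on $O_p$ and the zero vector on $\R^l\setminus P$ by a partition of unity.
\end{proof}

\subsection{Constraint qualifications}

The following property is taken from Gfrerer and Mordukhovich \cite{GM}. We need it only for regular normals.

\begin{defi}[Bounded multiplier property]
BMP holds at $(\bx,\by)\in\gph\cF$ if there is $\kappa>0$ such that, for all $(x,y)\in\gph\cF$ near $(\bx,\by)$, every $\beta\in\widehat\cN_{\cF(x)}(y)$ can be written as
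\begin{equation}\label{rep}
\beta=\nabla_yg(x,y)\lambda,\qquad\lambda\ge0,\qquad\lambda^\top g(x,y)=0,
\end{equation}
with $\|\lambda\|\le\kappa\|\beta\|$.
\end{defi}

A \emph{stable parametric CQ} at $(\bx,\by)$ \cite[Definition 2.3]{GYZ} is a condition on the constraints alone with three properties. It persists at nearby points of $\gph\cF$. It guarantees KKT multipliers at a local optimum, whatever the smooth objective. Finally, if \eqref{rep} is solvable along a sequence $(\beta_\nu,x_\nu,y_\nu)\to(\beta,\bx,\by)$, then some sequence of solutions has a convergent subsequence. Examples are LICQ, the Mangasarian--Fromovitz CQ (MFCQ), the constant rank CQ, quasi-normality and Robinson stability \cite[Section 2.3]{GYZ}.

\begin{lema}\label{stable}
Every stable parametric CQ at $(\bx,\by)$ implies BMP at $(\bx,\by)$.
\end{lema}
\begin{proof}
Each $\beta\in\widehat\cN_{\cF(x)}(y)$ is the gradient at $y$ of a smooth function maximized over $\cF(x)$ at $y$ \cite[Theorem 6.11]{RW}. Hence \eqref{rep} is solvable for $(x,y)$ near $(\bx,\by)$. If BMP failed, there would be $(x_\nu,y_\nu)\to(\bx,\by)$ and convergent unit normals $\beta_\nu$ for which the least norm of a solution of \eqref{rep} tends to infinity. This contradicts the third property.
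\end{proof}

For a $C^1$ system with solution set $C=\{z:g(z)\le0\}$, the \emph{local error bound} holds at $\bar z\in C$ if $\dist(z,C)\le\kappa\|g(z)_+\|$ for some $\kappa>0$ and all $z$ near $\bar z$. We need a version in which the nearby feasible point depends continuously on $z$.

\begin{lema}\label{retract}
Suppose that the local error bound holds at every point of a nonempty compact set $K\subseteq C$. Then there are a bounded open set $U\supseteq K$, a constant $c>0$ and a continuous map $R:U\to C$ with $\|R(z)-z\|\le c\|g(z)_+\|$ on $U$.
\end{lema}
\begin{proof}
Put $p(z):=\|g(z)_+\|$. By compactness there are $\kappa,\gamma>0$ such that $\dist(z,C)\le\kappa p(z)$ on $O:=\{z:\dist(z,K)<\gamma\}$. After decreasing $\gamma$, we also have
\begin{equation}\label{taylor}
\|g(z+d)-g(z)-\nabla g(z)^\top d\|\le\|d\|/(8\kappa)\quad\text{for } z\in O,\ \|d\|\le2\kappa p(z).
\end{equation}
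For $z\in O\setminus C$, consider the convex set
\[
E(z):=\{d:\|d\|<2\kappa p(z),\ \|(g(z)+\nabla g(z)^\top d)_+\|<p(z)/4\}.
\]
By \eqref{taylor}, it contains $z'-z$ whenever $z'$ is a nearest point of $C$ to $z$. For fixed $d$, the set $\{z:d\in E(z)\}$ is open. A partition of unity therefore gives a continuous selection $d(z)\in E(z)$ on $O\setminus C$. It extends continuously by $0$ to $O\cap C$.

Put $T(z):=z+d(z)$. Then $\|T(z)-z\|\le2\kappa p(z)$, and $p(T(z))\le p(z)/2$ by \eqref{taylor}. Hence $T$ maps $U:=\{z:\dist(z,K)+4\kappa p(z)<\gamma\}$ into itself. Its iterates converge uniformly on $U$ to a continuous map $R$ with $p\circ R=0$ and $\|R(z)-z\|\le4\kappa p(z)$.
\end{proof}

\subsection{Acyclic sets}

Let $\tilde H^j$ denote reduced \v{C}ech cohomology with rational coefficients.

\begin{defi}
Let $k\ge0$ be an integer. A compact subset $A$ of a Euclidean space is \emph{acyclic below $k$} if $A\ne\emptyset$ and $\tilde H^j(A)=0$ for $0\le j<k$.
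\end{defi}

For $k=0$ this means nonempty, and for $k=1$ it means nonempty and connected. Contractible compact sets are acyclic below every $k$. We use two standard facts from Spanier \cite[Sections 6.6 and 6.9]{Spa}.
\begin{itemize}
\item \emph{Continuity.} The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.
\item \emph{The Vietoris--Begle theorem.} If a continuous map between compact sets has all fibers acyclic below $k$, then it induces isomorphisms on $\tilde H^j$ for $j<k$.
\end{itemize}

Formal convex combinations of $N$ points of a compact set $A\subseteq\R^m$ form its $N$-fold join
\[
J_N(A):=\Big\{(t_i,t_iy_i)_{i=1}^N:\ y_i\in A,\ t_i\ge0,\ \sum_it_i=1\Big\}\subseteq\R^{N(1+m)}.
\]

\begin{lema}\label{join}
If $A$ is acyclic below $k$, then $J_N(A)$ is acyclic below $N(k+1)-1$.
\end{lema}
\begin{proof}
For a nonempty compact polyhedron $A$, the K\"unneth formula for joins (Milnor \cite[Lemma 2.1]{Mil}) gives a natural isomorphism
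\[
\tilde H^j(J_N(A))\cong\bigoplus_{j_1+\dots+j_N=j-N+1}\tilde H^{j_1}(A)\otimes\dots\otimes\tilde H^{j_N}(A).
\]
Every compact $A\subseteq\R^m$ is a decreasing intersection of compact polyhedra, and $J_N$ commutes with such intersections. Tensor products commute with direct limits, so by continuity the formula holds for $A$. A nonzero summand requires all $j_i\ge k$, and hence $j\ge Nk+N-1$.
\end{proof}

The next lemma is a form of the Eilenberg--Montgomery theorem \cite{EM}. For a set $Z$ of pairs, we write $Z(x):=\{a:(x,a)\in Z\}$.

\begin{lema}\label{coinc}
Let $B=\hx+r\B\subseteq\R^n$ with $r>0$. Let $Z\subseteq B\times\R^l$ be compact, with $Z(x)$ acyclic below $n$ for every $x\in B$. If $h:Z\to\R^n$ is continuous and $\|h(x,a)-x\|\le r$ on $Z$, then $h$ takes the value $\hx$.
\end{lema}
\begin{proof}
We may take $\hx=0$ and $r=1$. Suppose that $h$ does not vanish. Let $\pi:Z\to\B$ be the projection and $Z_0:=\pi^{-1}(S^{n-1})$. On $Z_0$ we have $\pi+s(h-\pi)\ne0$ for all $s\in[0,1]$. Thus $\pi$ and $h/\|h\|$ are homotopic maps $Z_0\to S^{n-1}$.

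By the Vietoris--Begle theorem, the first map induces an isomorphism from $\tilde H^{n-1}(S^{n-1})\ne0$. The second map extends to $Z$, so the homomorphism it induces factors through $\tilde H^{n-1}(Z)$. By the same theorem, $\tilde H^{n-1}(Z)\cong\tilde H^{n-1}(\B)=0$. This is a contradiction.
\end{proof}

\section{Subdifferentials of the maximal value function}\label{sec:sub}

Following \cite[Definition 3.2]{GYZ}, \emph{restricted sup-compactness} holds at $\bx$ if $V(\bx)$ is finite and there are $\epsilon,\delta>0$ and a compact set $\Omega$ such that
\[
\cS_\Omega(x):=\cS(x)\cap\Omega\ne\emptyset\quad\text{for all } x\in D:=\{x:\|x-\bx\|<\delta,\ V(x)>V(\bx)-\epsilon\}.
\]
Put $K(x):=\{x\}\times\cS_\Omega(x)$. If $x_\nu\to\bx$, $\liminf V(x_\nu)\ge V(\bx)$ and $y_\nu\in\cS_\Omega(x_\nu)$, then every cluster point of $(y_\nu)$ lies in $\cS_\Omega(\bx)$. So, given any neighborhood $U$ of $K(\bx)$, we can decrease $\epsilon$ and $\delta$ to ensure that
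\begin{equation}\label{usc}
K(x)\subseteq U\quad\text{for all }x\in D.
\end{equation}

\begin{defi}[Acyclicity conditions]\label{acyc}
Condition $(A_k)$ holds at $\bx$ if restricted sup-compactness holds with some $\epsilon,\delta,\Omega$ for which $\cS_\Omega(x)$ is acyclic below $k$ for every $x\in D$. Condition $(A_k^+)$ holds if, in addition, one of the following is true:
\begin{itemize}
\item[(a)] $V$ is continuous relative to $D$;
\item[(b)] $\{y\in\cF(x)\cap\Omega:f(x,y)\ge\alpha\}$ is acyclic below $k$ whenever $x\in D$ and $V(\bx)-\epsilon<\alpha\le V(x)$.
\end{itemize}
\end{defi}

Both conditions survive a decrease of $\epsilon$ and $\delta$. For $k=0$, both reduce to restricted sup-compactness. The next result shows that they cover quasiconcave problems and problems without spurious KKT points.

\begin{prop}\label{suff}
Let restricted sup-compactness hold at $\bx$. Then $(A_n^+)$ holds in each of the following cases.
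\begin{itemize}
\item[\rm(i)] For each $x\in D$, the set $\cF(x)$ is convex and $f(x,\cdot)$ is quasiconcave on it.
\item[\rm(ii)] The sets $\cF(x)$, $x\in D$, are contractible and uniformly bounded. For each $x\in D$, the system $g(x,\cdot)\le0$ satisfies the local error bound at every point of $\cF(x)$, and every KKT point of $(P_x)$ is a global solution.
\end{itemize}
\end{prop}
\begin{proof}
(i) Enlarge $\Omega$ to a closed ball. Then all the sets in Definition~\ref{acyc}(b) are nonempty and convex.

(ii) We use the usual deformation argument. Enlarge $\Omega$ to contain every $\cF(x)$, $x\in D$. Fix $x\in D$, omit it from the notation, and let $\alpha<\beta<V$. Take $U,R,c$ from Lemma~\ref{retract} with $K=C=\cF$. Let $\ell$ be a Lipschitz constant of $f$ on a ball containing $U\cup R(U)$, and put $\rho:=c\ell$.

On $P:=\{y\in\cF:f(y)\le\beta\}$, the sets $\{\nabla_y\cL(y,\lambda):\lambda\in\Lambda_\rho,\ \lambda^\top g(y)=0\}$ do not contain $0$. Let $e$ be given by Lemma~\ref{select}. We claim that there are $\sigma,s_0>0$ with $\cF+s_0\B\subseteq U$ and
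\[
f(R(y+se(y)))\ge f(y)+\sigma s\quad\text{for }y\in P,\ 0\le s\le s_0.
\]
Otherwise, since $f\circ R\ge f-\rho\|g_+\|$, formula \eqref{dual} gives $y_\nu\to y$ in $P$, $s_\nu\downarrow0$ and $\lambda_\nu\to\lambda$ in $\Lambda_\rho$ with
\[
\cL(y_\nu+s_\nu e(y_\nu),\lambda_\nu)\le f(y_\nu)+s_\nu/\nu\le\cL(y_\nu,\lambda_\nu)+s_\nu/\nu .
\]
In the limit, the first inequality gives $\lambda^\top g(y)=0$, and the outer terms give $e(y)^\top\nabla_y\cL(y,\lambda)\le0$. This contradicts the choice of $e$.

Let $\chi:\cF\to[0,1]$ be continuous, equal to $1$ where $f\le\alpha$ and to $0$ where $f\ge\beta$. The maps $H_s(y):=R(y+s\chi(y)e(y))$, $0\le s\le s_0$, satisfy $H_0=\mathrm{id}$ and $f\circ H_s\ge f$ on $\cF$. Some iterate of $H_{s_0}$ maps $\cF$ into $\cF_\alpha:=\{y\in\cF:f(y)\ge\alpha\}$. So the inclusion $\cF_\alpha\to\cF$ is a homotopy equivalence, and $\cF_\alpha$ is contractible. By continuity of \v{C}ech cohomology, $\cS=\bigcap_{\alpha<V}\cF_\alpha$ is acyclic below $n$ as well.
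\end{proof}

\subsection{Fr\'echet subgradients}

From now on $N$ is given by \eqref{N}. For $\hx\in D$ and $\xi\in\widehat\partial V(\hx)$, we write
\[
\varphi(x,y):=f(x,y)-V(\hx)-\xi^\top(x-\hx),\qquad\Phi:=(\varphi,-g):\R^{n+m}\to\R^{1+q}.
\]

\begin{lema}\label{sets}
Suppose that $(A_k^+)$ holds, $\hx\in D$ and $\xi\in\widehat\partial V(\hx)$. There are $r_\nu\downarrow0$ and compact sets $Z_\nu\subseteq\gph\cF\cap(B_\nu\times\Omega)$, where $B_\nu:=\hx+r_\nu\B$, with the following properties.
\begin{itemize}
\item[\rm(i)] $Z_\nu(x)$ is acyclic below $k$ for every $x\in B_\nu$.
\item[\rm(ii)] Every cluster point of a sequence $z_\nu\in Z_\nu$ lies in $K(\hx)$.
\item[\rm(iii)] Let $\theta>0$. Suppose that, along a subsequence, $Z_\nu\ni z_\nu\to z$, $e_\nu\to e$, $0\le\mu_\nu\to\mu$ and $\mu_\nu^\top\Phi(z_\nu+\theta r_\nu e_\nu)\le0$. Then $\mu^\top\Phi(z)=0$ and $e^\top\nabla\Phi(z)\mu\le0$.
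\end{itemize}
\end{lema}
\begin{proof}
Put $\alpha_\nu(x):=V(\hx)+\xi^\top(x-\hx)-r_\nu/\nu$. Since $\xi\in\widehat\partial V(\hx)$, we can choose $r_\nu\downarrow0$ such that
\[
\|x-\bx\|<\delta\quad\text{and}\quad V(x)\ge\alpha_\nu(x)>V(\bx)-\epsilon\qquad\text{for all }x\in B_\nu.
\]
In particular $B_\nu\subseteq D$. Let $Z_\nu$ consist of the points of $\gph\cF\cap(B_\nu\times\Omega)$ with $f(x,y)\ge V(x)$ in case (a) of Definition~\ref{acyc}, and with $f(x,y)\ge\alpha_\nu(x)$ in case (b). In either case $Z_\nu$ is compact and (i) holds. Moreover $\varphi\ge-r_\nu/\nu$ on $Z_\nu$, which gives (ii).

In the situation of (iii), we have
\[
\mu_\nu^\top\Phi(z_\nu)\ge-\|\mu_\nu\|r_\nu/\nu,\qquad\mu_\nu^\top\Phi(z_\nu+\theta r_\nu e_\nu)\le0.
\]
Passing to the limit in both inequalities gives $\mu^\top\Phi(z)=0$. Subtracting them, dividing by $\theta r_\nu$ and applying the mean value theorem gives $e^\top\nabla\Phi(z)\mu\le0$.
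\end{proof}

\begin{defi}[Exact multiplier set]
A nonempty compact convex set $M\subseteq\R_+\times\R^q_+$ is \emph{exact} at $\hx\in D$ if, for all $y$ in a neighborhood of $\cS_\Omega(\hx)$,
\[
\min_{(\eta,\lambda)\in M}\big[\eta\,(f(\hx,y)-V(\hx))-\lambda^\top g(\hx,y)\big]\le0 .
\]
\end{defi}

For $M=\{1\}\times\Lambda_\rho$, this says by \eqref{dual} that $\rho\|g_+\|$ is a locally exact penalty.

\begin{prop}\label{core}
Suppose that $(A_k^+)$ holds, $M$ is exact at $\hx\in D$, and $\xi\in\widehat\partial V(\hx)$. Then there are at most $N$ points $y_i\in\cS_\Omega(\hx)$, multipliers $(\eta_i,\lambda_i)\in M$ and weights $t_i>0$ with sum $1$ such that
\begin{equation}\label{FJ}
\begin{gathered}
\eta_i\nabla_yf(\hx,y_i)=\nabla_yg(\hx,y_i)\lambda_i,\qquad\lambda_i^\top g(\hx,y_i)=0\quad\text{for each }i,\\
\sum_it_i\big[\eta_i(\nabla_xf(\hx,y_i)-\xi)-\nabla_xg(\hx,y_i)\lambda_i\big]=0.
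\end{gathered}
\end{equation}
\end{prop}
\begin{proof}
For $y\in\cS_\Omega(\hx)$, let $M(y):=\{\mu\in M:\mu^\top\Phi(\hx,y)=0\}$. This convex set is nonempty because $\Phi(\hx,y)\ge0$ and $M$ is exact. For $a=(t_i,t_iy_i)_{i=1}^N\in J_N(\cS_\Omega(\hx))$, let $\Psi(a)$ be the set of vectors
\[
\Big(\sum_{i=1}^Nt_i\nabla_x\Phi(\hx,y_i)\mu_i,\ \ t_1\nabla_y\Phi(\hx,y_1)\mu_1,\ \dots,\ t_N\nabla_y\Phi(\hx,y_N)\mu_N\Big),\qquad\mu_i\in M(y_i).
\]
This set does not depend on those $y_i$ with $t_i=0$, so $\Psi$ is well defined. Its values are nonempty and convex. Its graph is a continuous image of the compact set of admissible tuples $(t_i,y_i,\mu_i)_i$, hence compact. If $0\in\Psi(a)$ for some $a$, we obtain \eqref{FJ} by discarding the indices with $t_i=0$.

Suppose that $0\notin\Psi(a)$ for all $a$. Lemma~\ref{select} gives a continuous map $e=(d,w_1,\dots,w_N)$ on $\R^{N(1+m)}$ with $\|e\|\le1$ and
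\begin{equation}\label{pos}
e(a)^\top\zeta>0\quad\text{for all }a\in J_N(\cS_\Omega(\hx)),\ \zeta\in\Psi(a).
\end{equation}
Take $Z_\nu$ from Lemma~\ref{sets}. The set $\{(x,a):x\in B_\nu,\ a\in J_N(Z_\nu(x))\}$ is compact. By Lemma~\ref{join}, its fibers are acyclic below $N(k+1)-1\ge n$. Applying Lemma~\ref{coinc} to $h(x,a)=x+r_\nu d(a)$, we find $x_\nu\in B_\nu$ and $a_\nu=(t_{i\nu},t_{i\nu}y_{i\nu})_{i=1}^N$, with all $y_{i\nu}\in Z_\nu(x_\nu)$, such that
\[
x_\nu+r_\nu d(a_\nu)=\hx.
\]
By Lemma~\ref{sets}(ii), we may assume that $t_{i\nu}\to t_i$ and $y_{i\nu}\to y_i\in\cS_\Omega(\hx)$. Then $a_\nu\to a:=(t_i,t_iy_i)_{i=1}^N$.

The point $z'_{i\nu}:=(x_\nu,y_{i\nu})+r_\nu(d(a_\nu),w_i(a_\nu))$ has first component $\hx$ and tends to $(\hx,y_i)$. By exactness, for large $\nu$ there is $\mu_{i\nu}\in M$ with $\mu_{i\nu}^\top\Phi(z'_{i\nu})\le0$. We may assume that $\mu_{i\nu}\to\mu_i$. Lemma~\ref{sets}(iii) now gives $\mu_i\in M(y_i)$ and
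\[
d(a)^\top\nabla_x\Phi(\hx,y_i)\mu_i+w_i(a)^\top\nabla_y\Phi(\hx,y_i)\mu_i\le0,\qquad i=1,\dots,N.
\]
Multiplying by $t_i$ and summing contradicts \eqref{pos}.
\end{proof}

For concave problems the multiplier can be prescribed. This allows a comparison with the Fr\'echet estimate $\widehat\partial V(\bx)\subseteq W(\by,\bar\lambda)$ of \cite[Theorem 3.3]{GYZ}. That estimate uses a CQ for the Wolfe dual and no compactness. The following one uses compactness and no CQ.

\begin{cor}\label{concave}
Assume restricted sup-compactness at $\bx$ and {\rm(W2)}. Let $\by\in\cS(\bx)$ and $\bar\lambda\in\Sigma(\bx,\by)$. Then
\[
\widehat\partial V(\bx)\subseteq\{\nabla_x\cL(\bx,y,\bar\lambda):y\in\cS(\bx)\}.
\]
Under {\rm(W1)}, the right-hand side is contained in $W(\by,\bar\lambda)$.
\end{cor}
\begin{proof}
The concave function $\cL(\bx,\cdot,\bar\lambda)$ attains its maximum $V(\bx)$ at $\by$. So $M=\{(1,\bar\lambda)\}$ is exact, and the inclusion follows from Propositions~\ref{suff}(i) and \ref{core}.

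On the convex set $\cS(\bx)$ we have $V(\bx)\ge\cL(\bx,\cdot,\bar\lambda)\ge f(\bx,\cdot)=V(\bx)$. Hence $\cL$ is constant there, with $\nabla_y\cL=0$ and $\bar\lambda^\top g=0$. For $d\in\R^n$ and small $t>0$, the quotient $[\cL(\bx+td,\cdot,\bar\lambda)-\cL(\bx,\cdot,\bar\lambda)]/t$ is therefore concave on $\cS(\bx)$. Letting $t\downarrow0$ for both $d$ and $-d$ shows that $\nabla_x\cL(\bx,\cdot,\bar\lambda)$ is affine on $\cS(\bx)$. Thus, for $y\in\cS(\bx)$ and $u:=y-\by$,
\[
\nabla_x\cL(\bx,y,\bar\lambda)=\nabla_x\cL(\bx,\by,\bar\lambda)+\nabla^2_{xy}\cL(\bx,\by,\bar\lambda)u.
\]
Differentiating $\nabla_y\cL=0$ and $\bar\lambda^\top g=0$ along $[\by,y]$ gives $\nabla^2_{yy}\cL\,u=0$ and $\bar\lambda^\top(g+\nabla_yg^\top u)=0$ at $\by$. By convexity, $g(\bx,\by)+\nabla_yg(\bx,\by)^\top u\le g(\bx,y)\le0$. So $u$ is admissible in $W(\by,\bar\lambda)$.
\end{proof}

\subsection{The case when a parametric constraint qualification holds}

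We first draw two consequences from BMP. The passage from bounded multipliers to an error bound is a known device; cf.\ \cite{GM}.

\begin{lema}\label{bmp}
Assume restricted sup-compactness at $\bx$ and BMP at every point of $K(\bx)$. After decreasing $\epsilon$ and $\delta$, there is $\rho>0$ such that $\{1\}\times\Lambda_\rho$ is exact at every $x\in D$. If $\cS_\Omega(\bx)$ is connected, then $V$ is also Lipschitz continuous relative to $D$.
\end{lema}
\begin{proof}
Write $K_s:=K(\bx)+s\B$. By compactness there are $\kappa,\gamma>0$ such that the representation in BMP holds with constant $\kappa$ on $\gph\cF\cap K_{3\gamma}$. After decreasing $\gamma$, we also have
\[
\|g(x,y+\beta)-g(x,y)-\nabla_yg(x,y)^\top\beta\|\le\|\beta\|/(2\kappa)\quad\text{for }(x,y)\in K_{3\gamma},\ \|\beta\|\le\gamma.
\]
Let $\ell>0$ be a Lipschitz constant of $f$ and $g$ on a ball containing $K_{3\gamma}$, and put $\rho:=2\kappa\ell$.

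Suppose that $(x,y')\in K_{2\gamma}$ and $\dist(y',\cF(x))\le\gamma$. Let $y$ be a nearest point of $\cF(x)$ to $y'$. Then $(x,y)\in K_{3\gamma}$ and $\beta:=y'-y\in\widehat\cN_{\cF(x)}(y)$. With $\lambda$ from BMP,
\[
\|\beta\|^2=\lambda^\top\nabla_yg(x,y)^\top\beta\le\lambda^\top g(x,y')+\frac{\|\lambda\|\|\beta\|}{2\kappa}\le\kappa\|\beta\|\|g(x,y')_+\|+\frac{\|\beta\|^2}{2}.
\]
For all such $(x,y')$, we conclude that
\begin{equation}\label{EB}
\dist(y',\cF(x))\le2\kappa\|g(x,y')_+\|,\qquad f(x,y')\le V(x)+\rho\|g(x,y')_+\|.
\end{equation}
By \eqref{usc}, we may assume that $\delta\le\gamma$, $\rho\delta\le\gamma/2$, and $K(x)\subseteq K_{\gamma/2}$ for $x\in D$. Then \eqref{EB} applies whenever $x\in D$ and $\dist(y',\cS_\Omega(x))\le\gamma$. This proves exactness.

Now let $\cS_\Omega(\bx)$ be connected and fix $x\in D$. For $y\in\cS_\Omega(\bx)$ we have $\|g(x,y)_+\|\le\ell\delta$. By \eqref{EB}, the continuous function $\dist(\cdot,\cF(x))$ takes no value in $(\gamma/2,\gamma]$ on $\cS_\Omega(\bx)$. It is at most $\gamma/2$ at some point of this set, since $K(x)\subseteq K_{\gamma/2}$. By connectedness, it is at most $\gamma/2$ on the whole set.

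Consequently, if $x'\in D$ and $y'\in\cS_\Omega(x')$, then $\dist(y',\cF(x))\le\gamma$ and $(x,y')\in K_{2\gamma}$. Since $\|g(x,y')_+\|\le\ell\|x-x'\|$, \eqref{EB} gives
\[
V(x')\le f(x,y')+\ell\|x-x'\|\le V(x)+(1+\rho)\ell\|x-x'\|.\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Suppose that $(A_k)$ holds at $\bx$, and that BMP or a stable parametric CQ holds at $(\bx,y)$ for every $y\in\cS(\bx)$. Then, with $N=\lceil(n+1)/(k+1)\rceil$,
\[
\partial V(\bx)\subseteq\co_NG(\bx),\qquad\partial^\infty V(\bx)\subseteq\{0\}.
\]
In particular, under $(A_n)$,
\[
\partial V(\bx)\subseteq\bigcup_{y\in\cS(\bx)}\{\nabla_x\cL(\bx,y,\lambda):\lambda\in\Sigma(\bx,y)\}.
\]
If $k\ge1$ and $V$ is lower semicontinuous at $\bx$, then $V$ is Lipschitz continuous near $\bx$.
\end{thm}
\begin{proof}
By Lemma~\ref{stable}, BMP holds on $K(\bx)$. Take $\rho$ and $D$ from Lemma~\ref{bmp}. Condition $(A_k^+)$ holds. For $k=0$ this is automatic. For $k\ge1$, the set $\cS_\Omega(\bx)$ is connected, so $V$ is Lipschitz continuous relative to $D$.

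Apply Proposition~\ref{core} with $M=\{1\}\times\Lambda_\rho$. Repeating points if necessary, we can write every $\xi\in\widehat\partial V(x)$ with $x\in D$ as a convex combination
\[
\xi=\sum_{i=1}^Nt_i\nabla_x\cL(x,y_i,\lambda_i),\qquad y_i\in\cS_\Omega(x),\quad\lambda_i\in\Sigma(x,y_i)\cap\Lambda_\rho .
\]
For any sequence \eqref{seq}, we have $x_\nu\in D$ for large $\nu$. Hence $(\xi_\nu)$ is bounded, which proves the horizon estimate. Along a subsequence, the weights, solutions and multipliers converge. The limit solutions lie in $\cS_\Omega(\bx)$, and the KKT conditions pass to the limit. This proves the limiting estimate. Finally, if $V$ is lower semicontinuous at $\bx$, then $D$ is a neighborhood of $\bx$.
\end{proof}

By Proposition~\ref{suff}(i), Theorem~\ref{main} applies with $N=1$ whenever the hypotheses of \eqref{GYZ} hold. The gain is strict even for concave problems.

\begin{ex}
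Let $f(x,y)=xy-y^4/4$ and $g\equiv-1$, so that $V(x)=\frac34|x|^{4/3}$. All hypotheses of \cite[Theorem 3.3]{GYZ} hold at $\bx=0$. Since $\nabla^2_{yy}\cL=0$ and $\nabla^2_{xy}\cL=1$ at the solution, its limiting and horizon estimates are both $\R$. Theorem~\ref{main} gives the exact answer $\{0\}$ for both. For $f(x,y)=-y^4$, condition (W3) fails while Theorem~\ref{main} still applies.
\end{ex}

Under LICQ the estimate is an equality. For $k=n$, this is the formula of Danskin and Gauvin--Dubeau with the convex hull deleted.

\begin{cor}\label{exact}
If $(A_k)$ holds at $\bx$ and LICQ holds for $(P_{\bx})$ at every solution, then
\[
\widehat\partial V(\bx)=\partial V(\bx)=\co G(\bx)=\co_NG(\bx).
\]
\end{cor}
\begin{proof}
Let $\by\in\cS(\bx)$ and $\lambda\in\Sigma(\bx,\by)$. The implicit function theorem gives a $C^1$ map $y(x)\in\cF(x)$ near $\bx$, with $y(\bx)=\by$, that keeps the active constraints active. The function $f(x,y(x))=\cL(x,y(x),\lambda)$ minorizes $V$, agrees with it at $\bx$, and has gradient $\nabla_x\cL(\bx,\by,\lambda)$ there. Since $\widehat\partial V(\bx)$ is convex, $\co G(\bx)\subseteq\widehat\partial V(\bx)\subseteq\partial V(\bx)\subseteq\co_NG(\bx)$.
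\end{proof}

\begin{ex}[The number $N$ is optimal]\label{sharp}
Let $0\le k\le n$. For $y\in\R^n$, put $y_0:=1-\sum_{i=1}^ny_i$, and let $\Delta:=\{y:y_0,\dots,y_n\ge0\}$. Consider
\[
\max_{y\in\Delta}\ \ x^\top y-\sum_{I\subseteq\{0,\dots,n\},\ |I|=k+2}\ \prod_{i\in I}y_i .
\]
LICQ holds on $\Delta$. The subtracted polynomial is nonnegative on $\Delta$. It vanishes exactly on the $k$-skeleton, that is, where at most $k+1$ of $y_0,\dots,y_n$ are nonzero. Hence $V(x)=\max\{0,x_1,\dots,x_n\}$, and each $\cS(x)$ is the $k$-skeleton of a face of $\Delta$. Such a skeleton is acyclic below $k$, so $(A_k)$ holds.

At $\bx=0$ we have $\partial V(0)=\Delta$, while $G(0)$ is the $k$-skeleton of $\Delta$. The barycenter has $n+1$ nonzero barycentric coordinates. It is therefore not a convex combination of fewer than $(n+1)/(k+1)$ points of $G(0)$.
\end{ex}

Acyclicity at $\bx$ alone is not enough. For $\max\{x_1y+x_2y^2:-1\le y\le1\}$, the set $\cS(0)$ is an interval, but $G(0)$ is an arc of a parabola and $\partial V(0)$ is its convex hull. Without LICQ, the set $G(\bx)$ need not be convex even when $N=1$, so Theorem~\ref{main} can be strictly sharper than \eqref{GD}.

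\begin{ex}
Consider the linear program
\[
\max_y\ \{x_1y_1+y_2:\ y_2\le x_2+x_3y_1,\ \ y_2\le-(x_2+x_3y_1),\ \ -1\le y_1\le1\}.
\]
MFCQ and $(A_3)$ hold at $\bx=0$, and $G(0)=\{(a,b,ab):|a|,|b|\le1\}$. Where $|x_1|,|x_2|<|x_3|$, we have $V(x)=-x_1x_2/x_3$. Its gradient there is $(a,b,ab)$ with $a=-x_2/x_3$ and $b=-x_1/x_3$. Together with Theorem~\ref{main}, this shows that $\partial V(0)$ equals the surface $G(0)$, whereas $\co G(0)$ is a solid tetrahedron.
\end{ex}

\subsection{The case when only an error bound holds}

We now drop the parametric CQ. The problem $(P_{\bx})$ may then have no multipliers, and $V$ may have infinite slope.

\begin{thm}\label{second}
Suppose that $(A_n^+)$ holds at $\bx$. Suppose also that the system $g(x,y)\le0$, in the joint variable $(x,y)$, satisfies the local error bound at $(\bx,y)$ for every $y\in\cS(\bx)$. Then
\[
\partial V(\bx)\subseteq G(\bx),\qquad\partial^\infty V(\bx)\subseteq G^0(\bx).
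\]
\end{thm}
\begin{proof}
Take $U,R,c$ from Lemma~\ref{retract} with $C=\gph\cF$ and $K=K(\bx)$, and arrange \eqref{usc}. Let $\ell$ be a Lipschitz constant of $f$ and $g$ on a ball containing $U\cup R(U)$. We claim that for every $\hx\in D$ and $\xi\in\widehat\partial V(\hx)$ there are $y\in\cS_\Omega(\hx)$ and $\lambda\in\Sigma(\hx,y)$ with
\begin{equation}\label{claim}
\xi=\nabla_x\cL(\hx,y,\lambda),\qquad\|\lambda\|\le\rho:=c(\ell+\|\xi\|).
\end{equation}
If not, none of the sets
\[
\Psi(z):=\{\nabla\Phi(z)\mu:\mu\in\{1\}\times\Lambda_\rho,\ \mu^\top\Phi(z)=0\},\qquad z\in K(\hx),
\]
contains $0$. They are nonempty and convex, and $\Psi$ has a compact graph. Let $e$ be given by Lemma~\ref{select} and $Z_\nu$ by Lemma~\ref{sets}. Put $\theta:=1/(1+c\ell)$.

By Lemma~\ref{sets}(ii), $Z_\nu+r_\nu\B\subseteq U$ for large $\nu$. So $T_\nu(z):=R(z+\theta r_\nu e(z))$ is defined and continuous on $Z_\nu$. Since $g\le0$ on $Z_\nu$,
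\[
\|T_\nu(z)-z\|\le\theta r_\nu+c\ell\theta r_\nu=r_\nu.
\]
Apply Lemma~\ref{coinc} to the $x$-component of $T_\nu$. This gives $z_\nu\in Z_\nu$ with $T_\nu(z_\nu)\in\{\hx\}\times\cF(\hx)$, and hence $\varphi(T_\nu(z_\nu))\le0$. Put $z_\nu':=z_\nu+\theta r_\nu e(z_\nu)$. Since $\varphi$ has Lipschitz constant $\ell+\|\xi\|$,
\[
\varphi(z'_\nu)-\rho\|g(z'_\nu)_+\|\le\varphi(R(z'_\nu))\le0.
\]
By \eqref{dual}, $\mu_\nu^\top\Phi(z'_\nu)\le0$ for some $\mu_\nu\in\{1\}\times\Lambda_\rho$. Along a subsequence, $z_\nu\to z\in K(\hx)$ and $\mu_\nu\to\mu$. Lemma~\ref{sets}(iii) gives $\nabla\Phi(z)\mu\in\Psi(z)$ and $e(z)^\top\nabla\Phi(z)\mu\le0$. This contradicts the choice of $e$ and proves \eqref{claim}.

Now take a sequence \eqref{seq}, and let $(y_\nu,\lambda_\nu)$ be given by \eqref{claim} for large $\nu$. We may assume that $y_\nu\to y\in\cS(\bx)$. If $\xi_\nu\to\xi$, then $(\lambda_\nu)$ is bounded. Any cluster point $\lambda$ satisfies $\lambda\in\Sigma(\bx,y)$ and $\xi=\nabla_x\cL(\bx,y,\lambda)$.

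If instead $\tau_\nu\xi_\nu\to\xi$ with $\tau_\nu\downarrow0$, then $(\tau_\nu\lambda_\nu)$ is bounded. Multiply the KKT conditions and \eqref{claim} by $\tau_\nu$. Any cluster point $\lambda$ of $(\tau_\nu\lambda_\nu)$ then satisfies $\lambda\in\Sigma^0(\bx,y)$ and $\xi=-\nabla_xg(\bx,y)\lambda$.
\end{proof}

\begin{ex}
For $\max\{y:y^3-x\le0\}$ we have $V(x)=x^{1/3}$. No parametric CQ holds at $(0,0)$, but Theorem~\ref{second} applies and is exact: $\partial V(0)=G(0)=\emptyset$ and $\partial^\infty V(0)=G^0(0)=[0,\infty)$.

The error bound cannot simply be omitted. The problem $\max\{y:y^2-x^2\le0\}$ satisfies $(A_1^+)$ and has $V(x)=|x|$, but $G(0)=\emptyset$.
\end{ex}

\section{Optimality conditions for minimax problems}\label{sec:minimax}

Let $X\subseteq\R^n$ be closed. We call $\bx\in X$ a local solution of
\begin{equation}\label{minimax}
\min_{x\in X}\ \max_{y\in\cF(x)}f(x,y)
\end{equation}
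if it is a local minimizer of $V$ on $X$.

\begin{thm}\label{kkt}
Let $\bx$ be a local solution of \eqref{minimax}.
\begin{itemize}
\item[\rm(i)] Suppose that the assumptions of Theorem~\ref{main} hold with $k\ge1$ and that $V$ is lower semicontinuous at $\bx$. Then $0\in\co_NG(\bx)+\cN_X(\bx)$. In particular, if $k\ge n$, there are $\by\in\cS(\bx)$ and $\bar\lambda$ such that
\begin{equation}\label{KKT}
0\in\nabla_x\cL(\bx,\by,\bar\lambda)+\cN_X(\bx),\quad\nabla_y\cL(\bx,\by,\bar\lambda)=0,\quad0\le\bar\lambda\perp-g(\bx,\by)\ge0.
\end{equation}
\item[\rm(ii)] Suppose that the assumptions of Theorem~\ref{second} hold. Assume that either $\bx\in\operatorname{int}X$, or $V$ is lower semicontinuous near $\bx$ and $G^0(\bx)\cap(-\cN_X(\bx))=\{0\}$. Then \eqref{KKT} holds for some $\by\in\cS(\bx)$ and $\bar\lambda$.
\end{itemize}
\end{thm}
\begin{proof}
If $\bx\in\operatorname{int}X$, then $0\in\widehat\partial V(\bx)\subseteq\partial V(\bx)$. In the remaining cases, $V$ is finite and lower semicontinuous near $\bx$, and $\partial^\infty V(\bx)\cap(-\cN_X(\bx))\subseteq\{0\}$, by Theorems~\ref{main} and \ref{second}. Under these two conditions, \cite[Theorem 8.15]{RW} gives $0\in\partial V(\bx)+\cN_X(\bx)$. It remains to insert the estimates for $\partial V(\bx)$.
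\end{proof}

The lower semicontinuity in (i) holds if $\dist(y,\cF(x))\to0$ as $x\to\bx$ for some $y\in\cS(\bx)$. This is the case under MFCQ or Robinson stability at one solution. So, under (W2), the extra multiplier $\bar u$ in \cite[Theorem 4.4]{GYZ} can be taken to be $0$, and the hypotheses of that theorem on the Wolfe dual can be deleted.

For a fixed feasible set, \eqref{KKT} is the first-order condition for a Nash equilibrium. It holds for some inner solution, and the example in \cite[Section 4.4]{GYZ} shows that it need not hold for all of them.

Without any CQ, we still have a Fritz John condition. For $k=0$ it is of the type proved by Jongen et al.\ \cite{JRS} for generalized semi-infinite programs.

\begin{thm}\label{fj}
Let $\bx\in\operatorname{int}X$ be a local solution of \eqref{minimax} at which $(A_k^+)$ holds. Then \eqref{FJ} holds with $\hx=\bx$ and $\xi=0$, for at most $N$ solutions $y_i\in\cS(\bx)$, positive weights $t_i$ and nonzero multipliers $(\eta_i,\lambda_i)\ge0$.
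\end{thm}
\begin{proof}
The unit simplex $M\subseteq\R^{1+q}$ is exact at $\bx$, since each $y$ either violates a constraint or satisfies $f(\bx,y)\le V(\bx)$. Apply Proposition~\ref{core} to $0\in\widehat\partial V(\bx)$.
\end{proof}

\section{Concluding remarks}\label{sec:con}

Acyclicity of the solution sets below degree $k$ bounds the number of Lagrangian gradients needed for a limiting subgradient by $\lceil(n+1)/(k+1)\rceil$, and this bound is attained. The single-solution case needs neither concavity, second derivatives, nor a dual problem. We have not determined whether $(A_n^+)$ can be relaxed to $(A_n)$ in Theorem~\ref{second}.

\end{document}
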